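\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{Theorem}{Theorem}

\begin{document}

\title{AdaCliP by Convexity: A Short Analysis of Adaptive Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private training algorithms clip each gradient before perturbing it, and a convergence proof has to pay for the clipping. Previous proofs do so by estimating the error that clipping introduces. We give a proof of the AdaCliP convergence theorem of Pichapati, Suresh, Yu, Reddi and Kumar that needs no such estimate. A clipped step is a weighted average of an ordinary SGD step and an exact gradient step, so one application of convexity reduces the theorem to the textbook analysis of SGD. The proof uses the original hypotheses, allows a larger learning rate, and gives smaller constants. We also derive their optimal clipping parameters from a one-line inequality. Both arguments carry over to full matrix transforms.
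\end{abstract}

\section{Introduction}
A model fitted to personal records can reveal those records. Differential privacy~\cite{dwork} limits this risk, and the usual way to achieve it in training is to run stochastic gradient descent (SGD) on clipped, noisy gradients~\cite{abadi}.

AdaCliP, due to Pichapati et al.~\cite{adaclip}, centers the gradient and rescales its coordinates before clipping. Two theorems support it. The first identifies the center and scales that add the least noise. The second, which its authors call their main result, bounds the average squared gradient norm on smooth nonconvex objectives.

In this paper, we ask how little is needed to prove these theorems, and we give short, self-contained proofs of both. The main simplification is in the convergence theorem, where the entire effect of clipping is handled by the deterministic inequality~\eqref{eq:key}. The first theorem already had a short proof, and our gain there is modest.

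Section~\ref{sec:previous} reviews earlier analyses, and Section~\ref{sec:motivation} explains our approach on a small example. Section~\ref{sec:analysis} states and proves the two theorems and compares the proofs with earlier ones. Appendix~\ref{app:matrix} treats matrix transforms and arbitrary centers.

\medskip\noindent{\bf Notation.} Products and quotients of vectors are taken coordinate by coordinate, with $0/0=0$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm.

\section{Clipping for private SGD}
\label{sec:previous}
We recall the relevant algorithms, and then the two ways in which they have been analyzed.

\subsection{Clipping methods}
Abadi et al.~\cite{abadi} clip to a ball around the origin. AdaCliP~\cite{adaclip} clips to an axis-parallel ellipsoid around an estimate of the mean gradient. The same scaling was later used for private mean estimation~\cite{plan}. GeoClip~\cite{geoclip} allows any ellipsoid and extends both theorems of~\cite{adaclip}. Recently, Xu et al.~\cite{xu} studied ellipsoids around the origin and found the optimal one with Lagrange multipliers.

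Clipping around a moving center also appears in robust optimization~\cite{karimireddy,schaipp}. It is known that this operation returns a weighted average of the sample and the center; see~\cite{schaipp}.

\subsection{Convergence proofs}
The standard analysis of nonconvex SGD~\cite{ghadimi} bounds the change in the objective by a quadratic function of the step, and then telescopes. Let $g$ be the stochastic gradient, $h$ its clipped version, and $\Delta=h-g$. Clipping has been added to the standard analysis as follows.
\begin{itemize}
\item \emph{Through the distortion.} The proof in~\cite{adaclip} substitutes $g+\Delta$ into the quadratic and splits the square into three terms. It bounds the probability of clipping in a separate lemma, and conditions on that event to estimate $\EE\norm{\Delta}$ and $\EE\norm{\Delta}^2$. The proof in~\cite{geoclip} is also built on $\Delta$.
\item \emph{Through the bias.} One can split $h$ into its mean and its fluctuation and prove a descent lemma for biased gradients, as in~\cite[Lemma~2]{ajalloeian}. It then remains to estimate the bias and the variance of $h$. Bias estimates underlie the analyses of related clipping methods in~\cite{koloskova,shulgin,xu}.
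\end{itemize}
In contrast, we compare the values of the quadratic at $h$ and at $g$ directly. We have not seen this comparison in earlier analyses.

\section{Motivation for the proof}
\label{sec:motivation}
Does the size of $\Delta$ measure the harm done by clipping? Consider one-dimensional Huber regression, where example $x_k$ has gradient $\theta-x_k$ truncated to $[-1,1]$. Take nine examples equal to $2$ and one equal to $-2$. At $\theta=0$, nine gradients equal $-1$, one equals $1$, and their mean is $m=-0.8$.

Clip to the interval of radius $0.2$ around $m$. Only the last gradient changes, from $g=1$ to $h=-0.6$. The distortion $|\Delta|=1.6$ is larger than any of the gradients, yet it has turned an ascent direction into a descent direction. The reason is that clipping moves $g$ \emph{toward the true gradient}. Taking the norm of $\Delta$ discards this information, while convexity keeps it.

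\section{Theoretical analysis}
\label{sec:analysis}

\subsection{General framework}
Let $f=\frac1n\sum_{k=1}^n f_k$ be an average of differentiable functions on $\RR^d$, with minimizer $\theta^*$, and fix a starting point $\theta^0$. At iteration $t$, a center $a^t$ and a nonnegative scale vector $b^t$ are chosen as functions of the past. A uniform index $k_t$ and noise $N^t\sim\mathcal N(0,\sigma^2I)$ are then drawn, independently of each other and of the past. With $g^t=\nabla f_{k_t}(\theta^t)$, the update of~\cite{adaclip} with batch size $1$ is
\begin{equation}
\label{eq:update}
w^t=\frac{g^t-a^t}{b^t},\qquad
\tilde g^t=a^t+b^t\left(\frac{w^t}{\max(1,\norm{w^t})}+N^t\right),\qquad
\theta^{t+1}=\theta^t-\eta\tilde g^t .
\end{equation}
We allow $b_i^t=0$ only if $g_i^t=a_i^t$ for every value of $k_t$, so that $g^t-a^t=b^tw^t$ always holds. Write $\EE_t$ for expectation given the past, and set
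\[
m^t=\EE_t g^t=\nabla f(\theta^t),\qquad s_i^t=\sqrt{\EE_t(g_i^t-m_i^t)^2}.
\]
In proofs we omit the superscript $t$ when it is fixed. The first result is~\cite[Theorem~1]{adaclip}.

\begin{Theorem}
\label{thm:optimal}
Let $\gamma>0$ and $S=\sum_i s_i^t$. Among all $a^t,b^t$ with $\EE_t\norm{w^t}^2\le\gamma$, the added noise $\EE_t\norm{b^tN^t}^2=\sigma^2\norm{b^t}^2$ has minimum value $\sigma^2S^2/\gamma$. The minimum is attained at
\[
a^t=m^t,\qquad b_i^t=\sqrt{s_i^tS/\gamma}.
\]
\end{Theorem}
\begin{proof}
The standardized gradient $z=(g-m)/s$ has $\EE_tz_i=0$, $\EE_tz_i^2\le1$ and $\EE_t[z_ig_i]=s_i$. For any feasible $a,b$, the Cauchy--Schwarz inequality therefore gives
\[
S=\EE_t\ip{z}{g-a}=\EE_t\ip{bz}{w}\le\norm{b}\sqrt{\gamma}.
\]
The stated choice has $\norm{b}^2=S^2/\gamma$, and it is feasible since $\EE_t\norm{w}^2=\sum_i\gamma s_i/S\le\gamma$.
\end{proof}

Pairing with $z$ is the familiar duality argument for the trace norm bound $\norm{UV^\top}_*\le\norm{U}_F\norm{V}_F$; see~\cite{srebro,recht} for this bound. The proof in~\cite{adaclip} also rests on Cauchy--Schwarz. What we save is the expansion of the constraint into variance and centering terms, because $a$ vanishes against the mean-zero vector $z$.

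\subsection{Convergence analysis}
Since $b^tw^t=g^t-a^t$, the private gradient in~\eqref{eq:update} can be written as
\begin{equation}
\label{eq:average}
\tilde g=h+bN,\qquad h=(1-\lambda)g+\lambda a,\qquad \lambda=1-\frac1{\max(1,\norm w)} .
\end{equation}
The weight $\lambda$ lies in $[0,1]$ and is zero unless $\norm w>1$. Hence $\lambda\le\norm w^2$.

\begin{Theorem}
\label{thm:convergence}
Let $\nabla f$ be $L$-Lipschitz. Assume that $\norm{\nabla f_k(\theta)}\le G$ and $\frac1n\sum_j\norm{\nabla f_j(\theta)-\nabla f(\theta)}^2\le\sigma_g^2$ for all $\theta$ and $k$. If $0<\eta\le1/L$ and $a^t=m^t$, the iterates~\eqref{eq:update} satisfy
\begin{align*}
\frac1T\sum_{t=0}^{T-1}\EE\norm{\nabla f(\theta^t)}^2
\le{}&\underbrace{\frac{2[f(\theta^0)-f(\theta^*)]}{\eta T}+L\eta\sigma_g^2}_{\text{ordinary SGD}}\\
&+\underbrace{\frac{2G^2}{T}\sum_{t=0}^{T-1}\EE\left\lVert\frac{s^t}{b^t}\right\rVert^2}_{\text{clipping}}
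+\underbrace{\frac{L\eta\sigma^2}{T}\sum_{t=0}^{T-1}\EE\norm{b^t}^2}_{\text{added noise}} .
\end{align*}
\end{Theorem}
\begin{proof}
Fix $t$ and let $Q(v)=L\eta\norm v^2-2\ip mv$. Smoothness of $f$ says that
\[
f(\theta^{t+1})-f(\theta^t)\le\frac\eta2\,Q(\tilde g).
\]
The function $Q$ is convex, $Q(m)\le-\norm m^2\le0$ because $L\eta\le1$, and $Q(g)\ge-2G^2$ because $\norm m,\norm g\le G$. By~\eqref{eq:average} with $a=m$,
\begin{equation}
\label{eq:key}
Q(h)\le(1-\lambda)Q(g)\le Q(g)+2G^2\norm w^2 .
\end{equation}
For fixed $v$ and mean-zero $\xi$ we have $\EE\,Q(v+\xi)=Q(v)+L\eta\,\EE\norm\xi^2$. Apply this to $\tilde g=h+bN$ given $g$, use~\eqref{eq:key}, and apply it again to $g=m+(g-m)$. As $\EE_t\norm w^2=\norm{s/b}^2$, we get
\[
\frac2\eta\bigl[\EE_tf(\theta^{t+1})-f(\theta^t)\bigr]
\le-\norm m^2+L\eta\sigma_g^2+2G^2\norm{s/b}^2+L\eta\sigma^2\norm b^2 .
\]
Take expectations, average over $t$, and use $f(\theta^T)\ge f(\theta^*)$.\footnote{We may assume that the right side of the theorem is finite. The last display and $f\ge f(\theta^*)$ then show by induction that each $f(\theta^t)$ is integrable.}
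\end{proof}

The statement in~\cite[Theorem~2]{adaclip} requires $\eta<1/(3L)$, and has $3L\eta\sigma_g^2$ and $6G^2$ where we have $L\eta\sigma_g^2$ and $2G^2$. Its other hypotheses are the same, including the idealization that the center is the exact mean. It therefore follows from Theorem~\ref{thm:convergence}. Its last term is printed without an expectation. This agrees with ours when $b^t$ is deterministic, and the expectation must be understood when $b^t$ is random.

\subsection{Comparison with previous proofs}
If we delete~\eqref{eq:key} and put $h=g$, what remains is the standard proof for SGD with unbiased noise~\cite{ghadimi}. We now compare this one added line with the approaches of Section~\ref{sec:previous}.
\begin{itemize}
\item Relative to~\cite{adaclip}, it replaces the three-term split, the lemma on the clipping probability, and both moment estimates for $\Delta$. All that is left of the lemma is $\lambda\le\norm w^2$, the pointwise fact behind Markov's inequality. We also avoid a slip. The estimate $\norm\Delta^2\le2G^2$ used in~\cite[Appendix~A]{adaclip} fails in the example of Section~\ref{sec:motivation}, where $G=1$ and $\Delta^2=2.56$. Theorem~\ref{thm:convergence} shows that the result stated there is correct nonetheless.
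\item Relative to a proof through~\cite{ajalloeian}, it replaces the descent lemma for biased gradients, the bias estimate, and the variance estimate for $h$. No moment of the clipped gradient is computed. That route also permits $\eta\le1/L$ and can give better constants, so our claim concerns the simplicity of the argument and not the sharpness of the bound.
\item The line uses neither the coordinate structure of the scaling nor the shape of the clipping region. Appendix~\ref{app:matrix} uses this to recover the more general convergence theorem of~\cite{geoclip}.
\end{itemize}

\section{Conclusion}
We proved the two theorems behind AdaCliP, one by a single use of Cauchy--Schwarz and the other by adding a single use of convexity to the analysis of SGD. Like the original, Theorem~\ref{thm:convergence} assumes that the center is the exact mean gradient. A natural next question is whether an equally short argument can control the moving average that serves as the center in practice.

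\begin{thebibliography}{99}
\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{CCS}, 2016.
\bibitem{adaclip} V.~Pichapati, A.~T. Suresh, F.~X. Yu, S.~J. Reddi, and S.~Kumar. AdaCliP: Adaptive clipping for private SGD. arXiv:1908.07643, 2019.
\bibitem{plan} M.~Aum\"uller, C.~J. Lebeda, B.~Nelson, and R.~Pagh. PLAN: Variance-aware private mean estimation. arXiv:2306.08745, 2023.
\bibitem{geoclip} A.~Gilani, N.~Tasnim, L.~Sankar, and O.~Kosut. GeoClip: Geometry-aware clipping for differentially private SGD. In \emph{NeurIPS}, 2025. arXiv:2506.06549.
\bibitem{xu} X.~Xu, T.~Ranbaduge, T.~Rakotoarivelo, and D.~Smith. Curvature-aware clipping: Mitigating bias in DPSGD via approximate second-order information. arXiv:2610.32175, 2026.
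\bibitem{karimireddy} S.~P. Karimireddy, L.~He, and M.~Jaggi. Learning from history for Byzantine robust optimization. In \emph{ICML}, 2021.
\bibitem{schaipp} F.~Schaipp, G.~Garrigos, U.~\c{S}im\c{s}ekli, and R.~M. Gower. Tracking the median of gradients with a stochastic proximal point method. arXiv:2402.12828, 2024.
\bibitem{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.
\bibitem{ajalloeian} A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
\bibitem{koloskova} A.~Koloskova, H.~Hendrikx, and S.~U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. In \emph{ICML}, 2023. arXiv:2305.01588.
\bibitem{shulgin} E.~Shulgin and P.~Richt\'arik. On the convergence of DP-SGD with adaptive clipping. arXiv:2412.19916.
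\bibitem{srebro} N.~Srebro, J.~D.~M. Rennie, and T.~S. Jaakkola. Maximum-margin matrix factorization. In \emph{NIPS}, 2004.
\bibitem{recht} B.~Recht, M.~Fazel, and P.~A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3):471--501, 2010.
\end{thebibliography}

\appendix
\section{Analysis for matrix transforms}
\label{app:matrix}
Nothing above depends on this appendix. Following~\cite{geoclip}, replace the scale vector in~\eqref{eq:update} by an invertible matrix $B^t$, chosen as a function of the past. Then $w=B^{-1}(g-a)$ and $\tilde g=h+BN$, with $h$ and $\lambda$ as in~\eqref{eq:average}. The center $a^t$ is now any function of the past.

\begin{Theorem}
\label{thm:matrix}
\emph{(i)} Let $\gamma>0$, suppose the covariance $\Sigma$ of $g^t$ given the past is positive definite, and let $S=\Tr\Sigma^{1/2}$. Subject to $\EE_t\norm{w^t}^2\le\gamma$, the minimum of $\norm{B^t}_F^2$ is $S^2/\gamma$. It is attained at $a^t=m^t$ and $B^t=\sqrt{S/\gamma}\,\Sigma^{1/4}$.

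\emph{(ii)} Let $f$ and the $f_k$ be as in Theorem~\ref{thm:convergence}, let $0<\eta<2/L$, and put $K(a)=2G^2+2G\norm a+L\eta\norm a^2$. Then
\begin{align*}
\frac{2-L\eta}{T}\sum_{t=0}^{T-1}\EE\norm{\nabla f(\theta^t)}^2
\le{}&\frac{2[f(\theta^0)-f(\theta^*)]}{\eta T}+L\eta\sigma_g^2\\
&+\frac1T\sum_{t=0}^{T-1}\EE\Bigl[K(a^t)\norm{w^t}^2+L\eta\sigma^2\norm{B^t}_F^2\Bigr].
\end{align*}
\end{Theorem}
\begin{proof}
(i) The vector $z=\Sigma^{-1/2}(g-m)$ has mean zero and identity covariance, so
\[
S=\EE_t\ip z{g-a}=\EE_t\ip{B^\top z}{w}\le\norm B_F\sqrt\gamma .
\]
The stated choice has $\norm B_F^2=S^2/\gamma$ and $\EE_t\norm w^2=(\gamma/S)\Tr\Sigma^{1/2}=\gamma$.

(ii) With $Q$ as before, $Q(a)-Q(g)\le K(a)$. In place of~\eqref{eq:key}, convexity gives
\[
Q(h)\le Q(g)+\lambda\,[Q(a)-Q(g)]\le Q(g)+K(a)\norm w^2 .
\]
Since $Q(m)=-(2-L\eta)\norm m^2$, the same two applications of the identity for $\EE\,Q(v+\xi)$ yield
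\[
\frac2\eta\bigl[\EE_tf(\theta^{t+1})-f(\theta^t)\bigr]
\le-(2-L\eta)\norm m^2+L\eta\sigma_g^2+K(a)\,\EE_t\norm w^2+L\eta\sigma^2\norm B_F^2 .
\]
Take expectations and telescope as before.
\end{proof}

The transform in~\cite{geoclip} is $M_t=(B^t)^{-1}$. Part (i) gives their Theorem~2, whose optimizer differs from ours by an orthogonal factor that changes neither $\norm w$ nor $\norm B_F$. Their Theorem~1 assumes $\eta<2/(3L)$. After multiplication by $2-3L\eta$, it is the bound in (ii) with $2-3L\eta$ in place of $2-L\eta$, with $3L\eta\sigma_g^2$ in place of $L\eta\sigma_g^2$, and with $K(a)$ replaced by
\[
2G(G+\norm a)+3L\eta(G+\norm a)^2\ \ge\ K(a).
\]
Each change weakens the bound, so their theorem follows from (ii).

\end{document}
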